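# Beyond Planarity: Embeddability Is a Blindspot of Topological Networks of Every Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order message-passing cannot tell whether a complex is planar. Multi-cellular networks (MCN), which hold features on $k$-tuples of cells, were introduced to remove such blindspots. We determine, for all fixed $\ell$ and $d$, the order $k$ needed to tell whether a complex of dimension at most $\ell$ with $n$ cells embeds in $\mathbb R^d$. It is bounded if $d\le2$ or $d>2\ell$, and it is $\Theta(n)$ in every other case. The central case is $\mathbb R^3$. We construct two bounded-degree 2-complexes with the same homology that no network of order $\varepsilon n$ separates. One embeds in $\mathbb R^3$, while the other does not until $\varepsilon n$ triangles are deleted. The main tool is a *switch*, a fixed 3-manifold that must make a binary choice in every embedding. Switches also give an elementary linear-size reduction from 3SAT to embeddability in $\mathbb R^3$.

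## 1 Introduction

Topological deep learning (TDL) builds models for data on complexes, in the hope that they will use the shape of the complex. Eitan et al. (2025) tested this hope on diameter, orientability, planarity and homology, and showed that higher-order message-passing (HOMP) misses all four. They proposed multi-cellular networks (MCN), which are fully expressive when their order may grow with the input. Their low-order version, SMCN, separates the cylinder from the non-planar Möbius strip. They left open how far such models capture these invariants in general.

Planarity is the first of a family of properties, and for shapes the natural member of the family is embeddability in $\mathbb R^3$. It is, for example, a hypothesis of the homology theorem for SMCN (Eitan et al., 2025, Proposition 6.5). We therefore ask: *What order does a network need to recognize the complexes that fit in $\mathbb R^d$?*

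We answer this in all dimensions. Bounded order suffices in the line and the plane, and trivially when $d$ is so large that everything embeds. In all remaining cases the order must be linear in the size of the input. Recognizing the 2-complexes that fit in space thus requires, up to a constant factor, the same order as separating all non-isomorphic complexes.

This boundary does not follow from computational complexity. For $\ell\ge3$, embeddability of $\ell$-complexes in $\mathbb R^{2\ell}$ is decidable in polynomial time, yet it needs linear order. Conversely, embeddability in $\mathbb R^3$ is NP-hard already for 3-manifolds, where bounded order suffices: marking the vertices of one tetrahedron identifies every cell of its component. A lower bound needs singular complexes with many independent symmetries. These are hard to fit into $\mathbb R^3$, where closed surfaces separate space and must be orientable.

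**Our contributions.** (1) We prove a linear lower bound on the order needed for embeddability in $\mathbb R^3$, even against complexes that are far from embeddable. (2) We determine the order needed for every pair of dimensions, up to a constant factor. (3) We construct switches, which encode Boolean constraints in $\mathbb R^3$ by local gluing. (4) We deduce a gap version of NP-hardness for embeddability in $\mathbb R^3$, and an exponential lower bound under the Exponential Time Hypothesis.

## 2 Previous Work

**Expressive power of topological networks.** HOMP was developed by Bodnar et al. (2021) and Hajij et al. (2022). MCN builds on invariant graph networks (Maron et al., 2019). Akbari et al. (2026) relate higher-order tests on complexes to counting logic, and De Santis et al. (2026) determine the Weisfeiler–Leman (WL) dimension of graphs that come with an embedding in a surface. Planar graphs have WL dimension at most three (Kiefer et al., 2019), recently improved to two (García et al., 2026). This gives the planar case of our classification. We know of no earlier lower bound on the order needed for embeddability in $\mathbb R^d$, $d\ge3$.

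**Lower bounds from parity.** Our indistinguishability criterion adapts the method of Cai et al. (1992), in the form used by Atserias and Dawar (2019). Its proof combines Hella's (1996) game with a standard width argument (Schoenebeck, 2008). The new work lies in realizing such pairs topologically.

**Embeddability.** Matoušek et al. (2011) studied the computational problem, including the polynomial case above. Our construction for $d\ge4$ uses the punctured van Kampen complex, as they and Freedman et al. (1994) do. In $\mathbb R^3$ the problem is decidable (Matoušek et al., 2018) and NP-hard (de Mesmay et al., 2020). From the latter we take the idea of storing truth values in Dehn fillings of links that unravel when components are erased. Their reduction draws the whole formula as one link and produces a manifold, so it cannot give a lower bound on order. Prescribed quotients of knot groups go back to Johnson (1980) and Johnson and Livingston (1989). Kuperberg and Samperton (2018) use homomorphisms to simple groups for hardness results in 3-dimensional topology.

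## 3 Preliminaries

**Complexes.** Complexes are finite, simplicial and featureless. We view them as combinatorial complexes whose rank is the dimension. Manifolds and embeddings are piecewise linear (PL). For 2-complexes in $\mathbb R^3$, PL and continuous embeddability agree (Bing, 1959). A *longitude* of a solid torus is a boundary curve that crosses a meridian once.

**Multi-cellular networks.** An MCN computes multi-cellular cochains $\mathbf h:\mathcal X_0^{k_0}\times\dots\times\mathcal X_\ell^{k_\ell}\to\mathbb R^c$, where $\mathcal X_r$ is the set of $r$-cells. It starts from constants and the incidence and (co)adjacency matrices. The new feature of a tuple $\mathbf x$ is computed by:

1. applying a function to features of $\mathbf x$;
2. aggregating, over the neighbors $y$ of an entry of $\mathbf x$, a function of the features of tuples formed from $\mathbf x$ and $y$; or
3. summing features over the tuples that have a prescribed equality pattern with $\mathbf x$.

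The output is a function of the multisets of features. The *order* is the largest value of $k_0+\dots+k_\ell$ that occurs. This description includes HOMP and SMCN. An MCN of order $O(\ell k)$ can separate any two complexes whose rank-colored Hasse graphs are separated by $k$-WL (Eitan et al., 2025, proof of Proposition 5.1).

**Definition 3.1 (Order of embeddability).** Consider pairs of complexes of dimension at most $\ell$, with at most $n$ cells each, exactly one of which embeds in $\mathbb R^d$. Let $\mathrm{ord}_{\ell,d}(n)$ be the least $k\ge1$ such that every such pair is separated by some MCN of order at most $k$.

The model may depend on the pair, and its depth and width are unrestricted.

**Constraint systems.** A *system* $\Phi$ consists of constraints on variables with values in $\mathbb F_2$. A constraint $u$ has a set $\mathrm{var}(u)$ of at most three variables and a nonempty set $\mathrm{Sol}(u)$ of allowed assignments to them. Each variable occurs in between 1 and 60 constraints. In a *parity system* $Az=b$, each constraint is a linear equation in exactly three variables.

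## 4 Expressivity Limitations of Multi-Cellular Networks

### 4.1 An algebraic criterion for MCN-indistinguishability

The following notion plays for MCN the role that a common cover plays for HOMP. A *scope* of a parity system is an equation, a variable, or the empty set. An assignment to the variables of a scope is *admissible* unless the scope is an equation that it violates.

**Definition 4.1 (Twisted pair).** Complexes $\mathcal X,\mathcal X'$ form a *twisted pair* over $Az=b$ if their cells can be given scopes so that the following holds. For each scope $s$ and admissible assignment $z$, there is a rank-preserving bijection $\phi_{s,z}$ from the cells of $\mathcal X$ with scope $s$ to those of $\mathcal X'$. Moreover,
$$x\subseteq y\iff\phi_{s,z}(x)\subseteq\phi_{s',z'}(y)$$
whenever $x,y$ have scopes $s,s'$ and $z,z'$ agree on their common variables.

**Theorem 4.2 (Indistinguishability criterion).** *There is $\delta>0$ such that for all large $N$ there is a parity system with $20N$ equations and the following properties.*

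1. *Every assignment violates more than $5N$ equations.*
2. *No MCN of order at most $\delta N$ separates a twisted pair over the system.*

The proof is in Appendix A.

### 4.2 Embeddability limitations

**Theorem 4.3 (Blindspot in $\mathbb R^3$).** *There are constants $\varepsilon>0$ and $D$ such that for all large $n$ there are 2-complexes $\mathcal X,\mathcal X'$ with at most $n$ cells, each vertex lying in at most $D$ cells, for which:*

1. *$\mathcal X$ embeds in $\mathbb R^3$;*
2. *every subcomplex of $\mathcal X'$ that embeds in $\mathbb R^3$ omits at least $\varepsilon n$ triangles;*
3. *$\mathcal X$ and $\mathcal X'$ have isomorphic integral homology;*
4. *$\mathsf M(\mathcal X)=\mathsf M(\mathcal X')$ for every MCN $\mathsf M$ of order at most $\varepsilon n$.*

By the third item, supplying the homology groups as extra input does not help.

**Theorem 4.4 (Classification).** *For all fixed $\ell,d\ge1$,*
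$$\mathrm{ord}_{\ell,d}(n)=\begin{cases}\Theta(n)&\text{if }3\le d\le2\ell,\\ O(1)&\text{otherwise.}\end{cases}$$

The next two sections give the constructions. The proofs are completed in Appendices C and D.

## 5 Switches

Let $I=I_0\sqcup I_1$ be a finite set with both parts nonempty. Form a handlebody $H$ from a ball and solid tori $V_i$, $i\in I$, by joining each $V_i$ to the ball with a 1-handle. Choose a meridian $a_i$ of $V_i$ lying on $\partial H$. We call these disjoint curves *ports*.

Let $L=\bigcup_{i\in I}K_i$ be a link in the interior of $H$, and let $E$ be its exterior in $H$. The boundary of $E$ consists of $\partial H$ and one torus $T_i$ for each $i$. In an embedding $E\subset S^3$, each of these surfaces bounds its own component of $S^3\setminus E$. We call these components the *outside* $U$ and the *cavities* $U_i$. The embedding *claims* the port $a_i$ if $a_i$ vanishes in $H_1(S^3\setminus U;\mathbb F_2)$.

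**Theorem 5.1 (Switches exist).** *The link $L$ can be chosen so that:*

- **(a)** *Every embedding of $E$ in $S^3$ claims all ports in $I_0$ or all ports in $I_1$.*
- **(b)** *For each $s\in\{0,1\}$, the tori $T_i$ can be filled so that the result is again a ball joined by 1-handles to solid tori $V_i'$. The port $a_i$ is a meridian of $V_i'$ for $i\in I_s$, and a longitude otherwise.*
- **(c)** *The ports form a basis of a direct summand of $H_1(E;\mathbb Z)$.*

*Proof sketch.* For (b), we make each of the two sublinks, taken alone, isotopic to a union of cores of the $V_i$. For (a), we provide nontrivial homomorphisms $\pi_1(E)\to A_5$ that are trivial on $\partial H$. If a port on each side were unclaimed, one of them would extend over all complementary regions, contradicting $\pi_1(S^3)=1$.

The two requirements can be met together. A crossing change preserves a homomorphism when the meridians of the two strands have the same image. We arrange this by first passing around the other sublink, which does not affect the isotopy type of the sublink being simplified. The full proof is in Appendix B. ∎

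## 6 From Constraints to Complexes

### 6.1 Three-dimensional space

Fix a switch $E$ with $|I_0|=1$ and $|I_1|=3\cdot59$. We call its ports the *off-port* and the *on-ports*. Given a system $\Phi$ with ordered constraints, build a 3-complex $\mathcal Z(\Phi)$ as follows.

**Choosing an assignment.** For each constraint $u$ and each $\alpha\in\mathrm{Sol}(u)$, take a copy $E_{u,\alpha}$ of $E$. Take also a compact connected orientable surface $P_u$ with $|\mathrm{Sol}(u)|$ boundary circles, and glue these to the off-ports of the copies. The result is the *block* of $u$.

**Enforcing consistency.** For each triple $e=(u,u',v)$, where $u<u'$ are constraints sharing the variable $v$, take two circles $c_e^0,c_e^1$. Reserve an on-port index for $e$ at $u$, and one at $u'$. Glue that port of each $E_{u,\alpha}$ to $c_e^{\alpha(v)}$, and that port of each $E_{u',\alpha'}$ to $c_e^{1+\alpha'(v)}$. The two switches are glued to the same circle exactly when $\alpha(v)\ne\alpha'(v)$.

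**Triangulation.** Fix triangulations of $E$ and of a finite list of surfaces $P_u$, in which all ports and boundary circles are parametrized cycles of one common length. After a barycentric subdivision, $\partial E$, the union of the ports, and $\partial P_u$ are full subcomplexes. The gluing is then simplicial. Let $\mathcal X(\Phi)$ be the 2-skeleton of $\mathcal Z(\Phi)$. It has bounded degree, and its size is linear in the number of constraints.

**Proposition 6.1.** *If $\Phi$ is satisfiable, then $\mathcal X(\Phi)$ embeds in $\mathbb R^3$. If a subcomplex of $\mathcal X(\Phi)$ that omits at most $t$ triangles embeds in $\mathbb R^3$, then some assignment violates at most $t$ constraints.*

**Corollary 6.2.** *For some $\varepsilon>0$, it is NP-hard to distinguish bounded-degree 2-complexes with $n$ cells that embed in $\mathbb R^3$ from those in which every embeddable subcomplex omits at least $\varepsilon n$ triangles. Under the Exponential Time Hypothesis, embeddability of 2-complexes in $\mathbb R^3$ cannot be decided in time $2^{o(n)}$.*

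### 6.2 Higher dimensions

In $\mathbb R^{2\ell}$ with $\ell\ge2$ there is room to impose linear equations directly. Let $W$ be the $\ell$-skeleton of the $(2\ell+2)$-simplex. Obtain $W_0$ by removing the interior of a small concentric copy of one $\ell$-face $\sigma$, and let $m$ be the oriented boundary of the hole.

Given a parity system $\Phi$, add oriented $(\ell-1)$-spheres $c_v^0,c_v^1$ for each variable $v$, and $f_{u,\alpha}$ for each equation $u$ and $\alpha\in\mathrm{Sol}(u)$. To *impose* a signed sum of spheres, attach an oriented $\ell$-sphere with one hole for each term, gluing each boundary with the indicated sign. Impose
$$c_v^i+c_v^{1+i}-m\qquad\text{and}\qquad\sum_{v\in\mathrm{var}(u)}c_v^{\alpha(v)}-m-f_{u,\alpha}-f_{u,\alpha}\tag{1}$$
for all $v$, $i\in\mathbb F_2$, $u$ and $\alpha\in\mathrm{Sol}(u)$. Use one triangulation for all the spheres, and one sufficiently fine triangulation for each of the two kinds of attached manifold. The result is an $\ell$-complex $\mathcal Y_\ell(\Phi)$ of linear size.

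**Proposition 6.3.** *$\mathcal Y_\ell(\Phi)$ embeds in $\mathbb R^{2\ell}$ if and only if $\Phi$ is satisfiable.*

## 7 Conclusion

Raising the order of a topological network to a fixed constant removes the planarity blindspot. It does not remove the corresponding blindspot in any higher dimension where embeddability is a nontrivial property. In $\mathbb R^3$, networks of sublinear order cannot even distinguish complexes that fit from complexes that are far from fitting.

**Limitations and future work.** Our switch is large, so the constants in Theorem 4.3 are poor. A small explicit switch would turn the construction into a benchmark. The lower bounds do not cover models that break symmetry with cell identifiers or coordinates. It would also be useful to know which singularities can be allowed before embeddability in $\mathbb R^3$ starts to require unbounded order.

## References

- A. Akbari, A. H. Souza, V. Garg. The logical expressiveness of topological neural networks. arXiv:2604.19212, 2026.
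- A. Atserias, A. Dawar. Definable inapproximability: new challenges for duplicator. *J. Logic Comput.*, 2019.
- R. H. Bing. An alternative proof that 3-manifolds can be triangulated. *Ann. of Math.*, 1959.
- C. Bodnar et al. Weisfeiler and Lehman go topological: message passing simplicial networks. *ICML*, 2021.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- A. de Mesmay, Y. Rieck, E. Sedgwick, M. Tancer. Embeddability in $\mathbb R^3$ is NP-hard. *J. ACM*, 2020.
- F. F. De Santis et al. Weisfeiler-Leman for embedded graphs: topological message passing on surfaces. arXiv:2612.49433, 2026.
- Y. Eitan, Y. Gelberg, G. Bar-Shalom, F. Frasca, M. Bronstein, H. Maron. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. *ICLR*, 2025.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
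- M. Freedman, V. Krushkal, P. Teichner. Van Kampen's embedding obstruction is incomplete for 2-complexes in $\mathbb R^4$. *Math. Res. Lett.*, 1994.
- A. García, P. Montealegre, M. Ríos-Wilson, J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
- X. Goaoc, P. Paták, Z. Patáková, M. Tancer, U. Wagner. Bounding Helly numbers via Betti numbers. In *A Journey Through Discrete Mathematics*, 2017.
- M. Hajij et al. Topological deep learning: going beyond graph data. arXiv:2206.00606, 2022.
- L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.*, 1996.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
- D. Johnson. Homomorphs of knot groups. *Proc. AMS*, 1980.
- D. Johnson, C. Livingston. Peripherally specified homomorphs of knot groups. *Trans. AMS*, 1989.
- S. Kiefer, I. Ponomarenko, P. Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. *J. ACM*, 2019.
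- G. Kuperberg, E. Samperton. Computational complexity and 3-manifolds and zombies. *Geom. Topol.*, 2018.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- J. Matoušek, E. Sedgwick, M. Tancer, U. Wagner. Embeddability in the 3-sphere is decidable. *J. ACM*, 2018.
- J. Matoušek, M. Tancer, U. Wagner. Hardness of embedding simplicial complexes in $\mathbb R^d$. *J. Eur. Math. Soc.*, 2011.
- G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

---

Appendix A proves the indistinguishability criterion, and Appendix B constructs switches. Appendix C treats $\mathbb R^3$, and Appendix D treats the other dimensions.

## A An Algebraic Criterion for MCN-Indistinguishability

For a set $F$ of equations, let $\partial F$ be the set of variables that occur in $F$ an odd number of times. We identify sets with vectors over $\mathbb F_2$.

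**Lemma A.1.** *There is $\eta>0$ such that for all large $N$ there is a parity system with $20N$ equations, in which every assignment violates more than $5N$ equations and $|\partial F|\ge|F|/2$ whenever $|F|\le\eta N$.*

*Proof.* Choose $20N$ independent uniform triples from $N$ variables. For $s\le N/2$, put $t=\lfloor7s/4\rfloor$. The probability that some $s$ triples involve at most $t$ variables is at most
$$\binom{20N}{s}\binom Nt\left(\frac tN\right)^{3s}\le\bigl(C(s/N)^{1/4}\bigr)^s$$
for an absolute constant $C$. For small $\eta$, the sum over $1\le s\le\eta N$ is below 1. Fix an outcome that avoids these events.

Split each variable into as few copies as possible with at most 60 occurrences each. At most $2N$ variables result, and any $s\le\eta N$ triples still involve at least $7s/4$ variables. At least $2\cdot7s/4-3s=s/2$ of these occur exactly once in those triples.

Finally, choose $b$ uniformly. By Hoeffding's inequality, a fixed assignment violates at most $5N$ equations with probability at most $e^{-5N/2}$. Since $2^{2N}e^{-5N/2}<1$, a suitable $b$ exists. ∎

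*Proof of Theorem 4.2.* Take the system of Lemma A.1. For a set $S$ of at most $\eta N/4$ variables, let
$$\mathcal F_S=\{F:|F|\le\eta N,\ \partial F\subseteq S\}.$$
Its members have size at most $\eta N/2$, so $\mathcal F_S$ is a vector space. The map $\partial$ is injective on it. Call $z\in\mathbb F_2^S$ *good* if $\langle z,\partial F\rangle=\langle b,F\rangle$ for all $F\in\mathcal F_S$.

The empty assignment is good, restrictions of good assignments are good, and a good assignment satisfies every equation within its domain. A good assignment on $S$ also extends to a good one on any $S'\supseteq S$ of size at most $\eta N/4$. Indeed, $z$ defines a linear functional on $\mathbb F_2^S$, and $b$ defines one on $\partial\mathcal F_{S'}$. They agree on the intersection $\partial\mathcal F_S$, so they have a common extension.

Let $\mathcal X,\mathcal X'$ be a twisted pair and put $t=\lfloor\eta N/12\rfloor$. For tuples of at most $t$ cells, write $\mathbf x\approx\mathbf x'$ if the maps $\phi_{s,z}$ carry $\mathbf x$ to $\mathbf x'$, for a single good assignment $z$ to the variables in the scopes of $\mathbf x$. Related tuples have the same ranks, inclusions and equalities. They stay related when corresponding entries are dropped, repeated or reordered. Furthermore:

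$(*)$ If $\mathbf x\approx\mathbf x'$ have length below $t$, there is a bijection $y\mapsto y'$ of cells with $(\mathbf x,y)\approx(\mathbf x',y')$ for all $y$.

To obtain it, extend $z$ separately to each scope $s$, and use the corresponding map on the cells of scope $s$.

Let $\max(2k,3)\le t$. We show by induction that every cochain computed by an MCN of order $k$ takes equal values on related tuples. Incidence is preserved. So is (co)adjacency, by applying $(*)$ to the third cell that witnesses it. Pointwise updates preserve the claim. For a neighborhood aggregation, one application of $(*)$ matches the aggregated terms. For a sum over tuples, at most $k$ applications match the summands and preserve equality patterns.

Starting from the empty tuple, the same argument matches the multisets in the readout. Thus $\delta=\eta/25$ works for large $N$. ∎

## B Switches

### B.1 Colored links

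Let $J$ be a finite set and $G=A_5^J$. We use three facts. All involutions of $A_5$ are conjugate. There are commuting involutions $p,q,r\in A_5$ with $pqr=1$. Every normal subgroup of $G$ is a product of some of its factors. For $c\in G$ of order two and $\tau\in\mathbb F_2^J$, write $c^\tau=(c_j^{\tau_j})_{j\in J}$.

A *colored link* in a handlebody $V$ is a link $L$ with a homomorphism $\rho:\pi_1(V\setminus L)\to G$ that is trivial on $\pi_1(\partial V)$ and sends each meridian to an element of order two, its *color*. Meridians may be joined to the base point by any path.

A component has *type* $\tau$ if it has a meridian $\mu$ and a longitude $\lambda$, joined to the base point by the same path, with $\rho(\lambda)=\rho(\mu)^\tau$. This is independent of the path and of orientations. Since longitudes differ by multiples of $\mu$, it suffices to check the equation for an arbitrary longitude modulo $\langle\rho(\mu)\rangle$.

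Let $\gamma$ be an arc that meets $L$ exactly in its ends. A regular neighborhood $B$ of $\gamma$ is a ball meeting $L$ in two trivial strands, and their meridians generate $\pi_1(B\setminus L)$. Call $\gamma$ *monochromatic* if these two meridians have the same color. Inserting a loop $w$ into $\gamma$ conjugates one color relative to the other by $\rho(w)$.

**Lemma B.1.** *Let $\gamma$ be monochromatic. Modify $L$ inside $B$, either by a band sum of two different components or by a crossing change of a component with itself. The new link has a coloring that agrees with $\rho$ outside $B$ and has the same image. A band sum adds types, a crossing change preserves the type, and the other components keep their types.*

*Proof.* Put the base point on $\partial B$, and let $c$ be the common color. On the four-punctured sphere $\partial B\setminus L$, the map $\rho$ sends the loop around each puncture to $c$. The complement of the new strands in $B$ has a homomorphism to $\langle c\rangle$ that sends each meridian to $c$, and it has the same restriction to the sphere. Van Kampen's theorem gives the new coloring. Both images equal the image of the part outside $B$. The meridians and longitudes of the other components can be taken outside $B$.

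Each arc of a modified component outside $B$ gives a loop $w$: follow a parallel copy of the arc and join its ends to the base point in the punctured sphere. There are two such loops, $w_1$ and $w_2$. Every longitude of an affected component is a product of such loops and loops in $B$, and the latter map into $\langle c\rangle$.

For a band sum of components of types $\tau$ and $\tau'$, we have $\rho(w_1)\in c^\tau\langle c\rangle$ and $\rho(w_2)\in c^{\tau'}\langle c\rangle$. The new longitude traverses each arc once, so its image lies in $c^{\tau+\tau'}\langle c\rangle$.

For a crossing change, each $w_i$ conjugates the meridian at one end of its arc to the meridian at the other end. Hence $\rho(w_i)$ commutes with $c$. The old and new longitudes both map into $\rho(w_1)\rho(w_2)\langle c\rangle$. ∎

For nonempty $J'\subseteq J$, let $C(J')$ be the set of elements that are involutions in the coordinates $J'$ and trivial elsewhere. It is a conjugacy class of $A_5^{J'}$ and generates that group.

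**Lemma B.2.** *For every nonempty $J'\subseteq J$ and every $\tau$, a solid torus contains a colored knot of type $\tau$ that is homotopic to the core, has colors in $C(J')$, and has image $A_5^{J'}$.*

*Proof.* All colors below are trivial outside $J'$. List generators of $A_5^{J'}$ from $C(J')$, each twice in succession, and append the constant vectors with entries $p$, $q$ and $r$. This gives an odd number of elements $g_1,\dots,g_t\in C(J')$ with product 1.

In $D^2\times S^1$ take $t$ parallel copies of the core. Their complement has fundamental group $F_t\times\mathbb Z$, with $F_t$ free on the meridians. Send the meridians to $g_1,\dots,g_t$ and the factor $\mathbb Z$ to 1. This map is trivial on the boundary of the solid torus, and every component has type 0.

In a separate ball add a three-component link with all pairwise linking numbers 1. In a coordinate $j\in J'$, color its components $p,q,r$ if $\tau_j=1$, and $p,p,p$ if $\tau_j=0$. These colors commute, so they define a homomorphism through the first homology of this link's complement. The zero-framed longitude of a component maps to the product of the other two colors. Each component therefore has type $\tau$. The complement of the whole link has the free product as its fundamental group, so the colorings combine.

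Orient the components so that their winding numbers sum to 1, which is possible because $t$ is odd. All colors are conjugate in the image of $\rho$. Hence any two components can be joined by a monochromatic arc, which we embed by general position. Merge the components by band sums that respect orientations. By Lemma B.1, the resulting knot has type $3\tau=\tau$ and the required colors and image. Its winding number is 1, so it is homotopic to the core. ∎

### B.2 Proof of Theorem 5.1

Let $J=I_0\times I_1\times\mathbb F_2\times\mathbb F_2$, with elements $j=(i_0,i_1,\epsilon_0,\epsilon_1)$. For $i\in I_s$, let $J_i$ be the set of $j$ with $i_s=i$, and put $\tau^i_j=\epsilon_s$.

Place in $V_i$ the knot $K_i$ given by Lemma B.2 for $J_i$ and $\tau^i$. The group $\pi_1(H\setminus L)$ is the free product of the groups $\pi_1(V_i\setminus K_i)$, so we obtain a colored link in $H$ with image $G$. Write $L_s=\bigcup_{i\in I_s}K_i$. For each $s$, the sets $J_i$ with $i\in I_s$ cover $J$. The colors of all meridians of $L_s$ therefore generate a normal subgroup that is nontrivial in every coordinate, so they generate $G$.

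**Simplifying the sublinks.** Each $K_i$ is homotopic to the core within $V_i$. Ignoring $L_1$, we can therefore turn $L_0$ into its union of cores by isotopies and finitely many crossing changes, each between a component and itself. We show how to lower the number of changes needed while keeping a coloring and leaving $L_1$ in place.

Let $\gamma$ be an arc, disjoint from $L_1$, along which the next crossing change is made. Its ends lie on one component, so its two colors are conjugate by some $g\in G$. Write $g$ as a product of colors of meridians of $L_1$. For each of these meridians in turn, push a thin finger of $\gamma$ along its connecting path and across $L_1$. This inserts the meridian into $\gamma$, so the final arc is monochromatic.

These finger moves are ambient isotopies that fix $L_0$. Hence the crossing change along the new arc has the same effect on the isotopy type of $L_0$ as the one along the old arc. Perform it in a neighborhood that misses $L_1$. By Lemma B.1, the image $G$, the types and the conjugacy classes of the colors are preserved.

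Repeat until $L_0$ is isotopic to its union of cores. Then do the same for $L_1$, leaving $L_0$ in place. We obtain a colored link with the following properties.

- Each $L_s$, taken alone, is isotopic in $H$ to the union of the cores of the $V_i$ with $i\in I_s$.
- Each $K_i$ has a meridian and a longitude with $\rho(\mu_i)\in C(J_i)$ and $\rho(\lambda_i)=\rho(\mu_i)^{\tau^i}$.

**Proof of (c).** The meridian disc bounded by $a_i$ meets $K_i$ algebraically once and every other component algebraically zero times. Thus $a_i$ is homologous to $\pm\mu_i$ in $E$. Embed $H$ in $S^3$. The linking numbers with the components of $L$ define a map $H_1(E;\mathbb Z)\to\mathbb Z^I$ that sends the ports to a basis.

**Proof of (b).** Put back the tubular neighborhood of $L_s$. The result is the exterior of $L_{1-s}$, which is homeomorphic, relative to $\partial H$, to the exterior of the corresponding cores. For $i\in I_{1-s}$, the exterior of the core in $V_i$ is $T^2\times[0,1]$. Fill it along a slope that crosses $a_i$ once. This gives a solid torus with longitude $a_i$.

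**Proof of (a).** Let $E\subset S^3$, and suppose that ports $i_0\in I_0$ and $i_1\in I_1$ are both unclaimed. Since $a_{i_s}$ is homologous to $\pm\mu_{i_s}$, the class of $\mu_{i_s}$ in $H_1(\overline{U}_{i_s};\mathbb F_2)$ is nonzero. Choose homomorphisms $\psi_s:\pi_1(\overline{U}_{i_s})\to\mathbb F_2$ with $\psi_s(\mu_{i_s})=1$, and put
$$j=\bigl(i_0,\ i_1,\ \psi_0(\lambda_{i_0}),\ \psi_1(\lambda_{i_1})\bigr).$$

Consider the coordinate $\rho_j:\pi_1(E)\to A_5$. It is trivial on $\partial H$ and on every $T_i$ with $i\ne i_0,i_1$, so it extends trivially over the regions they bound. On $T_{i_s}$ it agrees with the homomorphism
$$\pi_1(\overline{U}_{i_s})\to A_5,\qquad w\mapsto\rho_j(\mu_{i_s})^{\psi_s(w)},$$
because the two agree on $\mu_{i_s}$ and $\lambda_{i_s}$. By van Kampen's theorem, $\rho_j$ extends to $\pi_1(S^3)=1$. This contradicts $\rho_j(\mu_{i_0})\ne1$. ∎

## C Three-Dimensional Space

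### C.1 Proof of Proposition 6.1

**Lemma C.1.** *If $\Phi$ is satisfiable, then $\mathcal Z(\Phi)$ embeds in $\mathbb R^3$.*

*Proof.* Let $z$ be a solution. Fill each switch as in Theorem 5.1(b). If $\alpha=z|_{\mathrm{var}(u)}$, make the on-ports of $E_{u,\alpha}$ meridians. Otherwise make its off-port a meridian. Each circle $c_e^i$ is then a meridian for at most one switch. Exactly one boundary circle of each $P_u$ is a longitude. It suffices to embed this enlarged complex.

Orient each filled switch. It consists of a central ball, one piece $Q_i$ for each port, and 1-handles attached away from the ports. For a longitude, $Q_i$ is the solid torus $V_i'$. For a meridian, $Q_i$ is $V_i'$ with one 1-handle removed, which is a ball with equator $a_i$. Remove all 1-handles. Apart from the central balls, two kinds of component remain.

The first is a circle with some solid tori attached along longitudes and at most one ball attached along its equator. In a half-plane, draw triangles that meet only in a common vertex. Use one triangle away from the axis for each solid torus, and one with its opposite side on the axis for the ball, if there is one. Rotation about the axis embeds the component with connected complement.

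The second is a surface $P_u$ with a solid torus on one boundary circle and balls on the others. Cap all its boundary circles with discs and embed the resulting closed orientable surface. Thicken all but one of the discs into lens-shaped balls. Remove the last disc and place a thin solid torus along its rim. The complement is connected through this hole.

Both models can be taken polyhedral. Every PL homeomorphism of $a_i$ extends over $Q_i$, and $Q_i$ has a reflection that fixes $a_i$ pointwise. We can therefore map each $Q_i$ to its model so as to respect the gluing and preserve orientation.

Place all components in disjoint balls, with the central balls positively oriented. Their union has connected complement, from which every attaching disc is accessible. Join the appropriate discs by disjoint arcs and embed the 1-handles along these arcs. The attaching maps can be matched because all pieces are positively oriented. ∎

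**Lemma C.2.** *Let $Z$ be a connected union of blocks. Every embedding of its 2-skeleton $Z^{(2)}$ in $S^3$ extends to $Z$.*

*Proof.* Let $\Delta$ be a tetrahedron of a switch $E$. Since $\partial E$ is full, $\Delta\cap\partial E$ is a simplex or is empty. Lefschetz duality over $\mathbb F_2$ gives
$$H_1(E,E\setminus\Delta)\cong H^2(\Delta,\Delta\cap\partial E)=0,$$
so $E\setminus\Delta$ is connected. Removing $\Delta$ takes only boundary points from the other switches and surfaces, and it removes no entire gluing circle. Hence $Z\setminus\Delta$ is connected. A path through another tetrahedron $\Delta'$ can be rerouted in the connected set $\partial\Delta'\setminus\Delta$, so $Z^{(2)}\setminus\Delta$ is connected too.

This set lies on one side of the embedded sphere $\partial\Delta$. By Alexander's theorem, the other side is a ball. Its interior is a component of $S^3\setminus Z^{(2)}$ with frontier $\partial\Delta$, so different tetrahedra give disjoint interiors. Extend over each ball by coning. ∎

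*Proof of Proposition 6.1.* The first statement follows from Lemma C.1. For the second, call a block *intact* if the subcomplex contains all its triangles, and hence its whole 2-skeleton. Each triangle belongs to one block, so all but at most $t$ blocks are intact. Extend the embedding over each connected component of their union separately, using Lemma C.2. Linking numbers below are taken modulo 2.

Suppose that a switch $E$ claims a port $a$. Then:

1. $\mathrm{lk}(a,\zeta)=0$ for every closed curve $\zeta$ in the outside of $E$;
2. $\mathrm{lk}(a,\zeta_a)=1$ for some closed curve $\zeta_a$ in the interior of $E$.

The first holds by definition. For the second, take a collar $\partial H\times[0,1]$ in $E$ and a curve $a^*\subset\partial H$ that crosses $a$ once. A chain bounded by $a$ in $S^3\setminus U$ can be chosen to equal $a\times[0,1]$ within the collar. It meets $\zeta_a=a^*\times\{1/2\}$ in one transverse point.

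Let $E'$ be another switch that shares a circle or a block with $E$. The interior of $E'$ lies in a connected set that avoids $E$ and accumulates at a port of $E$. The closures of the cavities of $E$ miss the ports, so the interior of $E'$ lies in the outside of $E$.

By (1) and (2), no circle is claimed by two switches. Nor can all off-ports of a block be claimed. If they were, then for one of them, $a$, the curve $\zeta_a$ would link $a$ oddly and the others evenly. This is impossible because their sum bounds $P_u$, which misses $\zeta_a$.

By Theorem 5.1(a), each intact block therefore contains a switch $E_{u,\alpha_u}$ that claims all its on-ports. If two of the assignments $\alpha_u$ disagreed on a variable, their switches would claim a common circle. So the $\alpha_u$ combine into one assignment, which satisfies the constraint of every intact block. ∎

### C.2 Proofs of Theorem 4.3 and Corollary 6.2

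*Proof of Theorem 4.3.* Take the system $Az=b$ of Theorem 4.2, with $N$ a small constant multiple of $n$. Put $\mathcal X=\mathcal X(Az=0)$ and $\mathcal X'=\mathcal X(Az=b)$, with the surfaces chosen as follows.

Let $\Gamma\cong\mathbb F_2^2$ be the group of even-weight assignments to three variables. Let $P_u$ be the connected regular $\Gamma$-cover of a torus with one hole, with the lifted triangulation and boundary parametrization. The boundary of the base is a commutator, so it lifts to four circles that $\Gamma$ permutes simply transitively. Label them by $\Gamma$ accordingly. In $\mathcal X$, glue circle $g$ to $E_{u,g}$. In $\mathcal X'$, fix a solution $\beta_u$ of equation $u$ and glue circle $g$ to $E_{u,\beta_u+g}$.

Items 1 and 2 follow from Proposition 6.1.

For item 4, give the cells of $c_e^i$, where $e=(u,u',v)$, the scope $v$. Give the remaining cells of the block of $u$ the scope $u$. Let $\phi_{v,z}$ send $c_e^i$ to $c_e^{i+z(v)}$. Let $\phi_{u,z}$ send $E_{u,\alpha}$ identically to $E_{u,\alpha+z}$, and act on $P_u$ by the deck transformation $z+\beta_u$. These maps respect all gluings when the assignments agree. So the complexes form a twisted pair, and Theorem 4.2 applies.

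For item 3, apply the Mayer–Vietoris sequence to the gluing of the switch skeleta, along their ports, to the circles and surfaces. By Theorem 5.1(c), the map on the first homology of the ports is split injective. All pieces have free homology, since they embed in $S^3$. It follows that $H_1$ of each complex is free and that $H_2$ is the direct sum of the second homology groups of the switch skeleta.

In both complexes, blocks are connected, and two blocks meet exactly when their equations share a variable. So the groups $H_0$ agree. The Euler characteristics also agree, and therefore so do the groups $H_1$. ∎

*Proof of Corollary 6.2.* The switch is a fixed complex, so $\mathcal X(\Phi)$ is computable in polynomial time. For 3SAT with at most five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses (Feige, 1998). Proposition 6.1 gives the first statement.

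The Exponential Time Hypothesis excludes algorithms for 3SAT that are subexponential in the number of clauses (Impagliazzo et al., 2001). Replacing each variable by a cycle of implications bounds its occurrences at linear cost. Since $\mathcal X(\Phi)$ has linear size, the second statement follows. ∎

## D Other Dimensions

We use the homological van Kampen–Flores theorem (Goaoc et al., 2017). It states that no $\mathbb F_2$-chain map from $W$ to the singular chains of $\mathbb R^{2\ell}$ sends each vertex to a sum of an odd number of points and sends disjoint simplices to chains with disjoint supports.

*Proof of Proposition 6.3.* Suppose that no sum of relations in (1) equals $m$ modulo 2. Then some $\mathbb F_2$-linear functional $\nu$ on the span of the spheres kills all relations and has $\nu(m)=1$. Put $z(v)=\nu(c_v^1)$. The first relation gives $\nu(c_v^i)=z(v)+i+1$. The second then gives $\sum_{v\in\mathrm{var}(u)}(z(v)+\alpha(v))=0$, so $z$ satisfies $\Phi$.

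Hence, if $\Phi$ is unsatisfiable, a sum of the attached manifolds has boundary $m$ modulo 2. Use it to fill the hole in $\sigma$, and map every other simplex of $W$ to itself. This defines a chain map into $\mathcal Y_\ell(\Phi)$. Disjoint simplices receive disjoint supports, because the attached manifolds meet $W_0$ only inside $\sigma$. An embedding in $\mathbb R^{2\ell}$ would contradict the theorem above.

Now let $z$ satisfy $\Phi$. We first embed $W_0$. Split the vertices of $W$ into $\sigma$, a disjoint $\ell$-face $\sigma'$, and one further vertex $o$. Place $\sigma$ and $\sigma'$ in complementary coordinate subspaces of $\mathbb R^{2\ell}$, with barycenters at the origin. Their convex hull $Q$ has boundary $\partial\sigma*\partial\sigma'$, and all other faces of $W$ lie in the cone $o*\partial Q$.

This maps $W$ into the sphere $Q\cup(o*\partial Q)$ with the origin as its only double point. Cutting the hole removes the double point. Just inside the rim of the hole there is a copy of $S^{\ell-1}\times B^{\ell+1}$ that meets $W_0$ only in $m=S^{\ell-1}\times\{\text{boundary point}\}$.

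Give the value 1 to $m$, to each $c_v^{z(v)}$, and to each $f_{u,\alpha}$ with $\alpha=z|_{\mathrm{var}(u)}$. Give the other spheres the value 0. Two solutions of an equation agree on one or three variables, so every relation in (1) evaluates to zero over $\mathbb Z$. In each relation, pair the positive terms of value 1 with the negative terms of value 1.

These pairs are the edges of a multigraph $R$ on the spheres of value 1. Since $\ell+1\ge3$, we can embed $R$ in $B^{\ell+1}$ with the vertex $m$ at the chosen boundary point. Then $S^{\ell-1}\times R$ provides these spheres and a cylinder for each pair. Put each sphere of value 0 in its own small ball, with one spanning disc for each occurrence in a relation and with disjoint disc interiors.

Orient the cylinders and discs by the signs of their terms, and join those of each relation by a tree of thin tubes. The codimension is at least two, so the tubes can avoid everything else and respect orientations. Each relation is now realized by an $\ell$-sphere with holes and the prescribed signed boundary. The gluing maps can be matched because orientation-preserving PL homeomorphisms of a sphere are isotopic to the identity. This embeds $\mathcal Y_\ell(\Phi)$ as a proper subset of $S^{2\ell}$, hence in $\mathbb R^{2\ell}$. ∎

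*Proof of Theorem 4.4.* If $d>2\ell$, every complex embeds by general position.

If $d\le2$, the Hasse graph of an embeddable complex is planar, since it is a subgraph of the barycentric subdivision. The 3-WL test separates a colored planar graph from every non-isomorphic colored graph (Kiefer et al., 2019). Bounded order therefore suffices. In all cases $n$-WL separates non-isomorphic graphs with at most $n$ vertices, so order $O(n)$ suffices.

It remains to prove the lower bound for $3\le d\le2\ell$. The case $d=3$ is Theorem 4.3.

For $d=2h\ge4$, take $\mathcal Y_h(Az=0)$ and $\mathcal Y_h(Az=b)$ for the system of Theorem 4.2. By Proposition 6.3, exactly the first embeds in $\mathbb R^d$. Give the cells of $W_0$ the empty scope. Give the remaining cells associated with a variable or an equation that scope. The shifts $i\mapsto i+z(v)$ and $\alpha\mapsto\alpha+z$, applied to the indices of the spheres and attached manifolds, make the complexes a twisted pair. They have $O(N)$ cells and cannot be separated at order $\delta N$.

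For $d=2h+1\ge5$, take the cones over these two complexes, which have dimension $h+1\le\ell$. They form a twisted pair when the apex has the empty scope and the cone over a cell has that cell's scope. The first cone embeds in $\mathbb R^d$. A PL embedding of the second would embed the link of its apex as a proper subset of $S^{2h}$, contradicting Proposition 6.3. ∎
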